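# The Price of Unknown Costs in One-Shot Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot strategic classification, a learner commits to a decision rule knowing only that the users' manipulation cost lies in an uncertainty set. Existing guarantees concern linear rules and a regularized proxy loss, so they do not say how much accuracy the uncertainty itself destroys. We answer this question for linearly separated classes, allowing the learner to deploy *any* classifier. For a Mahalanobis cost between two known extremes, we determine the minimax error up to a logarithmic factor in every dimension. For general convex uncertainty sets, and for weighted $\ell_p$ costs with $1<p<\infty$, we find the exact separation at which the error can be driven to zero. This threshold is given by a convex relaxation of the dual norm spread that governs linear rules, and it can be far smaller than that spread. For example, it vanishes in high dimension if the inverse cost matrix is known up to a constant factor and its trace is known exactly. The optimal rules add to a linear score a random *decoy*, which absorbs manipulation while barely affecting decisions. Finally, we give a learning algorithm for Mahalanobis costs which reaches the threshold and competes with the *unregularized* minimax hinge loss.

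## 1 Introduction

People who are evaluated by a classifier adjust their features to obtain a favorable outcome. If the learner knows what these adjustments cost, a linear rule can undo them by raising its threshold. Rosenfeld and Rosenfeld (2024) argue that the real difficulty of strategic classification therefore comes from not knowing the cost. They introduce the *one-shot* problem, where the cost lies in an uncertainty set and there is no chance to explore. They show that a slightly wrong cost can ruin a linear classifier, and they minimize a regularized worst-case hinge loss over linear classifiers.

This leaves the basic question open. *How much of the damage is forced by the uncertainty, and how much comes from the choice of classifier?*

Suppose one feature determines the label, and users can afford to change it by an unknown amount between 1 and 5. There are also $m$ irrelevant features, for which the affordable change is known to within 1%. In the worst case, a linear rule needs a gap of 4 between the classes. We show that the true requirement is about $0.69$. Above this value the minimax error is exponentially small in $m$, and below it every classifier has constant error. The accuracy attainable on one feature depends on how well the costs of *other* features are known.

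The reason is that a user's gain from manipulation depends on the gradient of the score, while accuracy depends on its values. A linear score ties the two together. In high dimension, a random function can have tiny values and a large gradient. Adding such a function to the score draws users' effort toward directions whose cost is well understood. We prove that no other design achieves a smaller threshold.

- **Minimax error (Theorem 3.2).** Between two extreme Mahalanobis costs, the minimax error is the reciprocal of an explicit volume ratio, up to a logarithmic factor.
- **Exact threshold (Theorems 4.3 and 4.8).** For convex uncertainty sets, a convex program determines the gap needed for vanishing error. The constants in both directions are dimension independent.
- **Learning (Theorem 5.1).** An algorithm reaches this threshold from samples. On arbitrary bounded data it competes with the best linear classifier's unregularized minimax hinge loss. The number of convex programs it solves is independent of the dimension and the sample size.

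### 1.1 Related work

**Unknown costs.** Strategic classification was formulated by Hardt et al. (2016). Unknown responses are mostly studied with repeated deployment (Dong et al., 2018; Shao et al., 2023). Besides Rosenfeld and Rosenfeld (2024), robust optimization over costs appears in Levanon and Rosenfeld (2021) and, for decision-dependent costs, in Alhanouti et al. (2026). Hu et al. (2019) show that two groups with different costs can force errors. We know of no earlier characterization of the one-shot minimax error over all classifiers.

**Nonlinear classifiers.** For a known cost, Trachtenberg and Rosenfeld (2025) identify decision boundaries that no classifier can induce, because negative users can reach every point a positive user can. Our lower bounds quantify this obstruction across different costs. Zhang et al. (2026) find the optimal measurable rule when each feature is either free or immutable. Screening people through wasteful effort is a classical idea (Nichols and Zeckhauser, 1982). Here the learner has no separate instrument for this, and never observes how far a user moved.

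**Tools from elsewhere.** Our decoy is the max-stable field of Smith (1990), and its analysis uses the Gaussian form of the Wills functional (Vitale, 1996). Small values with large gradients also explain adversarial examples in random networks (Bubeck et al., 2021). We compare volumes one line at a time, as in work on the Kneser–Poulsen conjecture (Bezdek and Naszódi, 2018), and we use a standard criterion for containment of ellipsoids (Kurzhanski and Vályi, 1997). The algorithm borrows from random Fourier features (Rahimi and Recht, 2007) and from rounding by conditioning (Barak et al., 2011).

## 2 Preliminaries

**Notation.** Inputs are $x\in\mathbb R^d$ with $d\ge2$, and labels are $y\in\{\pm1\}$. We write $\|z\|_S=\sqrt{z^\top Sz}$ and $\langle M,S\rangle=\operatorname{tr}(MS)$. A symmetric matrix $Q$ has operator norm $\|Q\|$ and positive and negative parts $Q_\pm\succeq0$. The support function of a set $K$ is $h_K(\beta)=\sup_{\delta\in K}\beta^\top\delta$.

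**Costs and reach.** A classifier is a closed acceptance set $A\subseteq\mathbb R^d$. Acceptance is worth $u>0$, and moving by $\delta$ costs $\phi(\|\delta\|_\Sigma)$. Here $\Sigma\succ0$, and $\phi$ is strictly increasing with $\phi(0)=0$ and $\phi(u_*)=u$. Users move only for a strict gain. We describe a cost by its *reach matrix* $S=u_*^2\Sigma^{-1}$, so the affordable moves are
$$K_S=\{\delta:\delta^\top S^{-1}\delta<1\}.$$
A user at $x$ ends up accepted exactly when $x+K_S$ meets $A$. Let $R_S(A)$ be the resulting 0-1 risk. Note that $h_{K_S}(\beta)=\|\beta\|_S$, which is $u_*$ times the dual norm of Rosenfeld and Rosenfeld.

**The uncertainty set.** The true $S$ lies in a known compact convex set $\mathcal S$. We choose coordinates so that
$$\kappa^{-1}I\preceq S\preceq I\qquad\text{for all }S\in\mathcal S.$$
The matrices need not commute. We call $\mathcal S$ an *interval* if it has a least and a greatest element in the semidefinite order. The eigenvalue boxes used by Rosenfeld and Rosenfeld's algorithms are intervals.

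**Minimax error.** Fix a unit vector $\beta$. A distribution $P$ has *gap* $\gamma$ if $y\beta^\top x\ge\gamma/2$ almost surely. With a known cost, any positive gap allows zero error. We study
$$\mathcal E(\gamma)=\sup_{P\text{ with gap }\gamma}\ \inf_{A}\ \sup_{S\in\mathcal S}\ \mathbb E\,R_S(A).$$
The classifier $A$ may be random. It is drawn once, independently of the true cost, and is published before users respond. Clearly $\mathcal E$ is nonincreasing and at most $1/2$.

### 2.1 What Linear Classifiers Can Achieve

Under cost $S$, a user can raise the score $\beta^\top x$ by $\|\beta\|_S$. A linear rule must therefore leave room for the *spread*
$$w(\beta)=\max_{S\in\mathcal S}\|\beta\|_S-\min_{S\in\mathcal S}\|\beta\|_S .$$

**Proposition 2.1.** *If $\gamma>w(\beta)$, a halfspace has zero risk under every cost. If $0<\gamma<w(\beta)$ and the learner is restricted to random halfspaces, the minimax error is at least $1/4$.*

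All proofs are in the appendices.

## 3 The Minimax Error Between Two Extreme Costs

We begin with intervals, where the answer can be read off from the geometry of two ellipsoids.

**Definition 3.1.** Let $S,S'\succ0$, put $a=\|\beta\|_S$ and $b=\|\beta\|_{S'}$, and suppose $0<\gamma<b-a$. Let $r$ be the unique solution in $(1,b/a)$ of
$$(1-1/r)(b^2-ra^2)=\gamma^2. \tag{1}$$
Let $\theta_1,\dots,\theta_{d-1}$ be the squared semi-axes of $K_S\cap\beta^\perp$, measured in the Euclidean norm whose unit ball is $K_{S'}\cap\beta^\perp$. The *volume ratio* is
$$V=\prod_{i=1}^{d-1}\max\{1,r\theta_i\}^{1/2}.$$

The left side of (1) increases from $0$ to $(b-a)^2$ on $[1,b/a]$, so $r$ is well defined and grows with $\gamma$. For an interval, $\theta_i$ is close to 1 when the cost in direction $i$ is well known.

**Theorem 3.2.** *Let $\mathcal S$ be an interval with least element $S$ and greatest element $S'$. For $0<\gamma<b-a$,*
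$$\frac{1}{4\sqrt{2+b/a}}\cdot\frac1V\ \le\ \mathcal E(\gamma)\ \le\ \frac{1+\ln V}{V}.$$
*For each distribution, a deterministic classifier attains the upper bound, even if every user has a different cost in $\mathcal S$.*

Thus every direction with $\theta_i>1/r$ divides the error by about $\sqrt{r\theta_i}$, whether or not it says anything about the label. In the introductory example, $a=1$, $b=5$ and $\theta_i=\theta=0.99^2$. Then $V=\max\{1,r\theta\}^{m/2}$, which exceeds 1 exactly when
$$\gamma>\sqrt{(1-\theta)(b^2-a^2/\theta)}\approx0.69.$$

The classifier behind the upper bound requires the well-known features to land in a sparse random set. Reaching that set uses up much of each user's budget. The lower bound comes from the following lemma, which also covers costs that are not nested.

**Lemma 3.3.** *Let $S,S'\in\mathcal S$ be as in Definition 3.1, with $S\preceq\tau S'$. Then*
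$$\mathcal E(\gamma)\ge\frac1{4CV},\qquad\text{where }C^2=1+\frac{\tau b^2-a^2}{a(b-a)}.$$

## 4 The Exact Threshold for General Uncertainty Sets

A general uncertainty set has no cheapest or most expensive cost. We need a construction that controls users' gains under all costs at once.

### 4.1 Reshaping the Dual Norm with a Decoy

**Lemma 4.1.** *For every $L\succeq0$ and $\sigma,\eta>0$, there is a random continuous function $\psi$ with the following property. Fix any $\beta$, any $x$, and any nonempty bounded $K$ with $\sup_{\delta\in K}\delta^\top L\delta\le\sigma^2$. Put*
$$G=\sup_{\delta\in K}\,[\beta^\top\delta+\psi(x+\delta)],\qquad m_K=\mathbb E_{g\sim\mathcal N(0,I)}\,h_K(\beta+L^{1/2}g).$$
*Then each of the events $G\ge m_K+\eta$ and $G\le m_K-\eta$ has probability at most $e^{-\eta^2/(2\sigma^2)}$.*

Under the score $\beta^\top z+\psi(z)$, a user at $x$ therefore reaches about $\beta^\top x+m_K$. The dependence on $x$ is unchanged, but the dual norm has been replaced by a Gaussian smoothing chosen by the learner. For $K_S$, this smoothing is close to $\sqrt{\langle\beta\beta^\top+L,S\rangle}$. The learner should choose $L$ to make it as insensitive to $S$ as possible.

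**Definition 4.2.** For $M\succeq0$ let
$$\operatorname{sp}(M)=\max_{S\in\mathcal S}\sqrt{\langle M,S\rangle}-\min_{S\in\mathcal S}\sqrt{\langle M,S\rangle}.$$
For real $k\ge0$, the *relaxed spread* is
$$\pi_k(\beta)=\inf\{\operatorname{sp}(\beta\beta^\top+L):L\succeq0,\ k\|L\|\le1\}.$$

It is nondecreasing in $k$ and at most $w(\beta)$. It can be computed by bisection, since the constraint $\operatorname{sp}(M)\le\gamma$ is convex in $M$ when written as
$$\max_S\langle M,S\rangle\le\Big(\gamma+\min_S\sqrt{\langle M,S\rangle}\Big)^2.$$

### 4.2 No Classifier Has a Smaller Threshold

**Theorem 4.3.** *Let $k>0$ and $\pi_k=\pi_k(\beta)$.*

1. *For every $\eta>0$, we have $\mathcal E(\pi_k+\eta)\le e^{-k\eta^2/18}$. One random classifier, independent of $P$, achieves this error probability under each $S\in\mathcal S$ for each user with $y\beta^\top x\ge(\pi_k+\eta)/2$.*
2. *For every $0<\gamma<\pi_k$, we have $\mathcal E(\gamma)\ge\dfrac{\sqrt\gamma}{6\kappa}\,e^{-\kappa k/2}$.*

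The lower bound follows by duality. If no decoy makes the spread small, then $\mathcal S$ contains two costs of which one nearly dominates the other. Their volume ratio is bounded, so Lemma 3.3 applies.

Neither bound involves $d$. This gives an exact threshold with no further assumption on the uncertainty sets.

**Corollary 4.4.** *Consider any sequence of instances $(\mathcal S_j,\beta_j)$, in any dimensions, with a common $\kappa$. Let*
$$\gamma^*=\lim_{k\to\infty}\limsup_{j\to\infty}\pi_k(\beta_j).$$
*Then $\mathcal E_j(\gamma)\to0$ for every $\gamma>\gamma^*$, and for no $0<\gamma<\gamma^*$.*

### 4.3 Which Uncertainty Is Harmful?

The smallest relaxed spread, $\pi_0$, has a simple meaning. Define the *mimicry set*
$$D=\{v:\ vv^\top\preceq(1-1/r)(S'-rS)\ \text{ for some }r\ge1\text{ and }S,S'\in\mathcal S\}.$$

**Proposition 4.5.** *The set $D$ is compact and convex, and $\pi_0(\beta)=h_D(\beta)$. Each $v\in D$ satisfies $v+K_S\subseteq K_{S'}$ for some $S,S'\in\mathcal S$. Consequently $\mathcal E(\gamma)\ge1/4$ for $0<\gamma<\pi_0(\beta)$.*

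In words, a user at $x-v$ with cost $S'$ can present any features that a user at $x$ with cost $S$ can present. In natural high-dimensional cases this is the only obstruction. Call $\mathcal S$ *$m$-diffuse* if $\pi_k(\beta)\le\pi_0(\beta)+\sqrt{k/m}$ for all $k$ and all unit $\beta$.

**Proposition 4.6.**

1. *An interval $\{S:S_\ell\preceq S\preceq I\}$ is $m$-diffuse if the top eigenvalue of $S_\ell$ has multiplicity $m$.*
2. *If all matrices in $\mathcal S$ have the same trace, then $\mathcal S$ is $(d/\kappa)$-diffuse and $D=\{0\}$.*

In the second case, every eigenvalue may be uncertain by a constant factor and the eigenvectors may be entirely unknown. Linear rules then need a constant gap, yet the true threshold tends to zero.

We can also solve the Gaussian model in which Rosenfeld and Rosenfeld illustrate the harm of a wrong cost.

**Corollary 4.7.** *Let the classes be balanced, with $x\mid y\sim\mathcal N(y\mu,\Gamma)$ and $\Gamma\succeq\sigma_0^2I$. Let $\mathcal S$ be $m$-diffuse with $m\ge2$, and put $\Delta=\min_{v\in D}\|\mu-v/2\|_{\Gamma^{-1}}$. If each class has its own unknown cost in $\mathcal S$, the minimax risk $R^*$ over all random classifiers satisfies*
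$$\Phi(-\Delta)\le R^*\le\Phi(-\Delta)+O\big((1+\sigma_0^{-1})\,m^{-1/4}\sqrt{\ln m}\big),$$
*where $\Phi$ is the standard normal CDF. With a shared cost, the upper bound is unchanged and the lower bound holds with a factor $1/2$.*

The value $\Phi(-\Delta)$ is also the optimal adversarial risk for the perturbation set $D/2$ (Bhagoji et al., 2019). When $D=\{0\}$, it is the Bayes risk with no manipulation at all.

### 4.4 Other Norms

Let $1<p<\infty$ and $q=p/(p-1)$. A diagonally weighted $\ell_p$ cost has affordable set and support function
$$K_s=\Big\{\delta:\sum_is_i^{1-p}|\delta_i|^p<1\Big\},\qquad h_{K_s}(\beta)=\Big(\sum_is_i|\beta_i|^q\Big)^{1/q}.$$
Let $\mathcal S\subseteq[\kappa^{-1},1]^d$ be compact and convex, and normalize $\|\beta\|_q=1$. Define $\pi_k$ as the minimum, over $l\in[0,1/k]^d$, of the spread of $\big(\sum_is_i(|\beta_i|^q+l_i)\big)^{1/q}$ across $s\in\mathcal S$.

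**Theorem 4.8.** *Fix $p$, $\kappa$ and $\eta>0$. There are functions $\overline\epsilon(k)$ and $\underline\epsilon(k)>0$, independent of $d$, $\mathcal S$ and $\beta$, such that $\overline\epsilon(k)\to0$ as $k\to\infty$ and*
$$\mathcal E(\pi_k+\eta)\le\overline\epsilon(k),\qquad \mathcal E(\pi_k-\eta)\ge\underline\epsilon(k)\ \text{ whenever }\pi_k>\eta.$$
*Hence Corollary 4.4 also holds for these costs.*

## 5 Learning Without Regularization

We return to Mahalanobis costs and learn $\beta$ from $n$ unmanipulated samples with $\|x\|_2\le X$. The data need not be separable. Let $H(\beta,s)=\mathbb E(1-y(\beta^\top x+s))_+$, with empirical version $\hat H$. Define
$$\mathrm{OPT}_\nu=\min_{\beta,\beta_0,M}\ \max_{S\in\mathcal S}H\big(\beta,\ \beta_0+\sqrt{\langle M,S\rangle}\big),$$
where the minimum is over $|\beta_0|\le B$, $\operatorname{tr}M\le B^2$ and $0\preceq M-\beta\beta^\top\preceq\nu I$.

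Then $\mathrm{OPT}_0$ is the minimax strategic hinge risk of linear classifiers, and $\mathrm{OPT}_\nu\le\mathrm{OPT}_0$. The linear problem is nonconvex. Rosenfeld and Rosenfeld convexify it with a dual norm penalty whose weight is at least $\Pr[y=1]$, so the penalty does not vanish with more data. Decoys let us drop it.

Let $\mathcal F(a,b,h)$ be the compact convex set of pairs $(\beta,M)$ such that:

- $M\succeq\beta\beta^\top$ and $\operatorname{tr}M\le B^2$;
- $a^2\le\langle M,S\rangle\le b^2$ for all $S\in\mathcal S$;
- for some $|\beta_0|\le B$, both $\hat H(\beta,\beta_0+a)$ and $\hat H(\beta,\beta_0+b)$ are at most $h$.

**Algorithm 1.** Given $\eta$, set $\nu=\eta^4/B^2$ and $\omega=B/\eta$.

1. Run Search$(\mathcal F(a,b,h))$ for all multiples $a,b,h$ of $\eta$ with $0\le a\le b\le B+\eta$ and $0\le h\le1+\eta$.
2. Keep a reported pair with the smallest $h$, together with its $\beta_0$. If none is reported, reject everyone.
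3. Diagonalize $M-\beta\beta^\top=\sum_il_iv_iv_i^\top$, draw independent uniform phases $U_i\in[0,2\pi)$, and accept $z$ when
$$\beta^\top z+\beta_0+\frac1\omega\sum_{i=1}^d\sqrt{2l_i}\,\sin(\omega v_i^\top z+U_i)\ge0.$$

*Subprocedure* Search$(\mathcal F)$:

1. If $\mathcal F$ is empty, return. Otherwise find its point $(\beta,M)$ minimizing $\|\beta\|_2^2+\|M\|_F^2$.
2. If $\|M-\beta\beta^\top\|\le3\nu$, report this point and return.
3. Otherwise let $v$ be a top unit eigenvector of $M-\beta\beta^\top$. For each $t\in\sqrt\nu\,\mathbb Z\cap[-B,B]$, call Search on
$$\{(\beta',M')\in\mathcal F:\ v^\top M'v-2t\,v^\top\beta'+t^2\le2\nu\}.$$

**Theorem 5.1.** *Let $B,X\ge1$ and $0<\eta<1$. Algorithm 1 solves at most $\exp(\operatorname{poly}(B/\eta))$ convex programs, whatever $d$ and $n$ are. With probability at least $1-\delta_0$ over the sample, its output satisfies*
$$\sup_{S\in\mathcal S}\mathbb E_U R_S(A)\le\mathrm{OPT}_\nu+10\eta+O\Big(BX\sqrt{\ln(2/\delta_0)/n}\Big).$$

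We count exact solutions of convex programs. Each has $O(d^2)$ variables and accesses $\mathcal S$ only through linear optimization. Their number is constant for fixed $B$ and $\eta$, although the constant is very large.

**Corollary 5.2.** *For $\zeta,\eta\in(0,1)$ there are $B,k=\operatorname{poly}(\kappa,1/\zeta,1/\eta)$ such that $\mathrm{OPT}_\nu=0$ whenever the data have gap $\pi_k(\beta)+\zeta$ along some unit vector $\beta$.*

So at any gap above the threshold of Corollary 4.4, the algorithm eventually reaches any fixed target error, without being told $\beta$.

## 6 Conclusion

Linear rules pay for uncertainty about the features they use. The best rules pay only the relaxed spread, which in diffuse problems measures how far one plausible type of user can fully imitate another. A practical consequence is that one accurate aggregate measurement of costs can substitute for many feature-specific ones.

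Several cases remain open. Our general lower bound assumes convexity in the reach parameters, which differs from convexity in $\Sigma$, although boxes satisfy both. Outside intervals, our upper bounds need the cost to be fixed before the classifier is drawn. We also have not treated $p\in\{1,\infty\}$ or nonlinear class boundaries.

## Impact Statement

Our classifiers gain accuracy by making users, including qualified ones, spend effort on meaningless changes. This can impose a substantial social burden (Milli et al., 2019), which the minimax objective does not count. The guarantees also assume that users can respond to a complicated rule. The results describe the limits of this objective, and any deployment should weigh the burden on users separately.

## References

- Alhanouti, Bayraksan, Naghizadeh (2026). Robust strategic classification under decision-dependent cost uncertainty. arXiv:2606.30136.
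- Barak, Raghavendra, Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- Bezdek, Naszódi (2018). The Kneser–Poulsen conjecture for special contractions. *Discrete Comput. Geom.*
- Bhagoji, Cullina, Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities*. Oxford.
- Bubeck, Cherapanamjeri, Gidel, Tachet des Combes (2021). A single gradient step finds adversarial examples on random two-layers neural networks. *NeurIPS*.
- Dong, Roth, Schutzman, Waggoner, Wu (2018). Strategic classification from revealed preferences. *EC*.
- Hardt, Megiddo, Papadimitriou, Wootters (2016). Strategic classification. *ITCS*.
- Hu, Immorlica, Vaughan (2019). The disparate effects of strategic manipulation. arXiv:1808.08646.
- Kurzhanski, Vályi (1997). *Ellipsoidal Calculus for Estimation and Control*. Birkhäuser.
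- Levanon, Rosenfeld (2021). Strategic classification made practical. *ICML*.
- Milli, Miller, Dragan, Hardt (2019). The social cost of strategic classification. *FAT\**.
- Nichols, Zeckhauser (1982). Targeting transfers through restrictions on recipients. *Amer. Econ. Rev.*
- Rahimi, Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Rosenfeld, Rosenfeld (2024). One-shot strategic classification under unknown costs. *ICML*. arXiv:2311.02761.
- Shao, Blum, Montasser (2023). Strategic classification under unknown personalized manipulation. *NeurIPS*.
- Sion (1958). On general minimax theorems. *Pacific J. Math.*
- Smith (1990). Max-stable processes and spatial extremes. Manuscript.
- Trachtenberg, Rosenfeld (2025). Strategic classification with non-linear classifiers. *NeurIPS*.
- Vitale (1996). The Wills functional and Gaussian processes. *Ann. Probab.*
- Zhang, Fang, Zhu, Ma, Gui, Wang (2026). Multimodal strategic classification under asymmetric costs. arXiv:2612.39537.

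## A Proof of Proposition 2.1

Let $S$ minimize and $S'$ maximize the dual norm of $\beta$, with values $a$ and $b$. If $\gamma>b-a$, the halfspace $\{\beta^\top z\ge(a+b)/2\}$ makes no errors.

For the converse, let $P_\Lambda$ have balanced classes. Class $y$ is uniform on the disc of radius $\Lambda$ centered at $y\gamma\beta/2$ in the hyperplane $\beta^\top x=y\gamma/2$. Pair each positive $x$ with the negative $x-\gamma\beta$.

Consider a halfspace $\{\xi^\top z\ge t\}$ with $\|\xi\|_2=1$. It accepts $x$ under $S$ and rejects its partner under $S'$ only if
$$t-\|\xi\|_S<\xi^\top x\le t+\gamma\,\xi^\top\beta-\|\xi\|_{S'}.$$
If $\gamma<b-a$, this interval is empty for $\xi$ in fixed neighborhoods of $\pm\beta$. For all other $\xi$ it has probability $O(1/\Lambda)$, uniformly in $\xi$ and $t$. Thus $R_S+R_{S'}\ge1/2-O(1/\Lambda)$ for every halfspace. Take expectations and let $\Lambda\to\infty$. ∎

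## B Proofs for Two Extreme Costs

Write $|\cdot|$ for $\|\cdot\|_{S'^{-1}}$. Let $E=K_S\cap\beta^\perp$ and $E'=K_{S'}\cap\beta^\perp$, so that $E'$ is a unit ball for $|\cdot|$. Put $e=S\beta/a^2$ and $e'=S'\beta/b^2$.

We have $\beta^\top e=1$ and $e^\top S^{-1}e=a^{-2}$, and $e$ is $S^{-1}$-orthogonal to $\beta^\perp$. The analogous facts hold for $e'$. Hence, whenever the radii are positive,
$$K_S\cap\{\beta^\top\delta=t\}=te+\rho(t)E,\qquad \rho(t)^2=1-t^2/a^2,$$
$$K_{S'}\cap\{\beta^\top\delta=t+\gamma\}=(t+\gamma)e'+\rho'(t)E',\qquad \rho'(t)^2=1-(t+\gamma)^2/b^2.$$
Expanding and using (1) gives
$$\rho'(t)^2=\frac{\rho(t)^2}{r}+\alpha(t-t^*)^2,\qquad \alpha=\frac1{ra^2}-\frac1{b^2},\qquad t^*=\frac{\gamma ra^2}{b^2-ra^2}. \tag{2}$$
Since $r<b/a$, we have $\alpha>(b-a)/(ab^2)$ and $(t^*/a)^2=r(r-1)a^2/(b^2-ra^2)<1$.

### B.1 Proof of Lemma 3.3

We use one elementary fact. *Dilating each of countably many open intervals about its own midpoint by a factor $c\ge1$ multiplies the length of their union by at most $c$.* Indeed, $I\subseteq J$ implies the same inclusion for the dilates, so it suffices to dilate the components of the union.

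Use the distribution $P_\Lambda$ of Appendix A and fix any $A$. Consider the points of $A$ that are reachable under $S$ from the positive disc. Let $\{z_j\}$ be a countable dense subset of them. Put $t_j=\beta^\top z_j-\gamma/2\in(-a,a)$ and $c_j=z_j-t_je$. Define
$$U_+=\bigcup_j\big(c_j+\rho(t_j)E\big),\qquad U_0=\bigcup_j\big(c_j+r^{-1/2}\rho(t_j)E'\big),$$
$$U_-=\bigcup_j\big(z_j-(t_j+\gamma)e'+\rho'(t_j)E'\big).$$
Because $K_S$ is open, $U_+$ contains every positive user accepted under $S$. The set $U_-$ lies in the negative hyperplane, and all its points are accepted under $S'$. We compare $(d-1)$-dimensional volumes in two steps.

*Step 1: $\operatorname{vol}U_+\le V\operatorname{vol}U_0$.* For each $i$ in turn, stretch every body in $U_0$ about its own center along the $i$th principal axis of $E$, by the factor $\max\{1,\sqrt{r\theta_i}\}$. On each line parallel to that axis, this dilates chords about their midpoints. By the fact above and Fubini's theorem, the volume of the union grows by at most that factor. The final bodies contain those of $U_+$.

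*Step 2: $\operatorname{vol}U_0\le C\operatorname{vol}U_-$.* After a common translation, the balls of $U_-$ have centers $c_j+(t_j-t^*)(e-e')$. Take a line parallel to $e-e'\in\beta^\perp$, using any fixed direction if $e=e'$.

Suppose the line cuts the $j$th ball of $U_0$ in a chord of half-length $l$. By (2), it cuts the $j$th ball of $U_-$ in a chord of half-length $l'=\sqrt{l^2+\alpha(t_j-t^*)^2}$. The two midpoints are $|t_j-t^*|\,|e-e'|$ apart. By Cauchy–Schwarz,
$$l+|t_j-t^*|\,|e-e'|\le l'\sqrt{1+|e-e'|^2/\alpha}\le Cl'.$$
The last inequality uses $|e-e'|^2=|e|^2-b^{-2}\le\tau a^{-2}-b^{-2}$ and the bound on $\alpha$. So the first chord lies in the $C$-fold dilate of the second, and the claim follows as in Step 1.

The set $U_-$ lies within a bounded distance of the negative disc, uniformly in $A$ and $\Lambda$. Hence the true positive rate under $S$ and the false positive rate under $S'$ satisfy
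$$\mathrm{TP}_S\le CV\,\big(\mathrm{FP}_{S'}+O(1/\Lambda)\big).$$
A random classifier with worst-case risk $\epsilon$ has $\mathbb E\,\mathrm{TP}_S\ge1-2\epsilon$ and $\mathbb E\,\mathrm{FP}_{S'}\le2\epsilon$. Letting $\Lambda\to\infty$ gives $\mathcal E(\gamma)\ge1/(2+2CV)\ge1/(4CV)$. ∎

### B.2 Proof of Theorem 3.2

The lower bound is Lemma 3.3 with $\tau=1$. The upper bound is trivial if $V=1$, so assume $V>1$.

Split $\beta^\perp=W\oplus W'$, where $W$ is spanned by the principal axes with $r\theta_i>1$ and $W'$ by the others. The decomposition $\mathbb R^d=W\oplus W'\oplus\mathbb Re'$ is orthogonal for $|\cdot|$. Put $\rho_*=\rho(t^*)>0$. Let $\Pi$ be a homogeneous Poisson process in $W$ with $\ln V$ expected points in $\rho_*(E\cap W)$. Deploy
$$A=\Pi+W'+\{se':s\ge\gamma/2+t^*\}.$$

A positive user can afford the move $t^*e+\xi$ for every $\xi\in\rho_*(E\cap W)$. Such a user is rejected under $S$ only if a given translate of this set misses $\Pi$. This has probability $1/V$.

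A negative user must move by some $\delta\in K_{S'}$ with $\beta^\top\delta\ge t^*+\gamma$. By (2), the $W$-component of $\delta$ lies in $r^{-1/2}\rho_*(E'\cap W)$. This set has $1/V$ times the volume of $\rho_*(E\cap W)$. So the user is accepted under $S'$ with probability at most $(\ln V)/V$.

Every affordable set contains $K_S$ and is contained in $K_{S'}$. The worst assignment of costs therefore gives $S$ to the positives and $S'$ to the negatives. Under that assignment the expected risk is at most $(1+\ln V)/V$, and some realization of $\Pi$ does at least as well. ∎

## C Proofs of the Threshold Results

We use Gaussian concentration (Boucheron et al., 2013). If $f$ is $\sigma$-Lipschitz and $g\sim\mathcal N(0,I)$, then
$$\ln\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le\lambda^2\sigma^2/2\quad\text{for all real }\lambda,\qquad\operatorname{Var}f(g)\le\sigma^2.$$

### C.1 Proof of Lemma 4.1

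Let $\lambda=\eta/\sigma^2$. Let $\{(c_j,t_j)\}$ be a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $(2\pi)^{-d/2}e^{-t}\,dc\,dt$. Define
$$\psi(z)=\frac1\lambda\sup_j\Big[t_j-\tfrac12\|\lambda L^{1/2}z-c_j\|_2^2\Big].$$
Then $\lambda G=\sup_j[t_j+F(c_j-\lambda L^{1/2}x)]$, where
$$F(c)=\sup_{\delta\in K}\Big[\lambda\beta^\top\delta-\tfrac12\|\lambda L^{1/2}\delta-c\|_2^2\Big].$$
The number of terms exceeding $s$ is Poisson with mean $Ze^{-s}$, where
$$Z=(2\pi)^{-d/2}\!\int e^{F(c)}dc=\mathbb E\exp\sup_{\delta\in K}\Big[\lambda(\beta+L^{1/2}g)^\top\delta-\tfrac{\lambda^2}2\delta^\top L\delta\Big].$$
Jensen's inequality gives $\ln Z\ge\lambda m_K-\lambda^2\sigma^2/2$. The map $g\mapsto h_K(\beta+L^{1/2}g)$ is $\sigma$-Lipschitz, so also $\ln Z\le\lambda m_K+\lambda^2\sigma^2/2$.

The same computation shows that on any ball only finitely many terms exceed a given level. Thus $\psi$ is almost surely a finite maximum locally, and is continuous.

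Finally, $Y=\lambda G-\ln Z$ satisfies $\Pr[Y\le s]=\exp(-e^{-s})$. Put $s_0=\eta^2/(2\sigma^2)$. The two events in the lemma imply $Y\ge s_0$ and $Y\le-s_0$, respectively. Each has probability at most $e^{-s_0}$. ∎

### C.2 Duality

**Lemma C.1.** *If $k>0$ and $0<\gamma<\pi_k(\beta)$, there are $S,S'\in\mathcal S$ and $r>1$ such that $Q=S'-rS$ satisfies*
$$\beta^\top Q\beta-\frac{\operatorname{tr}Q_-}{k}>\frac{\gamma^2}{1-1/r}. \tag{3}$$

*Proof.* On the compact set $0\preceq L\preceq I/k$ and the convex set $\{(r,T,S'):r>1,\ T\in r\mathcal S,\ S'\in\mathcal S\}$, consider
$$\langle\beta\beta^\top+L,\ S'-T\rangle-\frac{\gamma^2}{1-1/r}.$$
This function is continuous, affine in $L$ and concave in $(r,T,S')$.

Fix $L$, and let $\overline m$ and $\underline m$ be the maximum and minimum of $\langle\beta\beta^\top+L,S\rangle$ over $\mathcal S$. The supremum over $(r,T,S')$ equals $\overline m-(\sqrt{\underline m}+\gamma)^2$. This is positive and continuous in $L$, so its minimum over $L$ is positive.

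By the minimax theorem (Sion, 1958), a single triple $(r,rS,S')$ has a positive minimum over $L$. Since $\min_L\langle L,Q\rangle=-\operatorname{tr}(Q_-)/k$, this is (3). ∎

### C.3 Proof of Theorem 4.3 and Corollary 4.4

*Part 1.* If $k\eta^2<9$, the bound exceeds $1/2$, and a coin flip between accepting and rejecting everyone suffices. Otherwise $\sigma=k^{-1/2}\le\eta/3$.

Let $L$ attain $\pi_k$ and put $M=\beta\beta^\top+L$. Each $K_S$ lies in the Euclidean unit ball, so $\delta^\top L\delta\le\sigma^2$ on $K_S$. The variable $\|\beta+L^{1/2}g\|_S$ has second moment $\langle M,S\rangle$ and variance at most $\sigma^2$. Therefore
$$\sqrt{\langle M,S\rangle}-\sigma\le m_{K_S}\le\sqrt{\langle M,S\rangle}.$$
All the values $m_{K_S}$ thus lie in an interval of length $\pi_k+\eta/3$. Let $t$ be its midpoint.

Apply Lemma 4.1 with tolerance $\eta/3$, and accept $z$ when $\beta^\top z+\psi(z)\ge t$. For a positive user with $\beta^\top x\ge(\pi_k+\eta)/2$, the event $G>m_{K_S}-\eta/3$ gives $\beta^\top x+G>t$, so the user is accepted. Negative users are symmetric. In each case the failure probability is at most $e^{-k\eta^2/18}$.

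*Part 2.* Take $S,S',r$ from Lemma C.1, and put $a=\|\beta\|_S$ and $b=\|\beta\|_{S'}$. Since $\beta^\top Q\beta\le1$, inequality (3) gives $\operatorname{tr}Q_-\le k$. It also gives
$$\gamma^2<(1-1/r)(b^2-ra^2)\le(b-a)^2.$$
So $\gamma<b-a$, and the root of (1) is at most $r$.

Let $\Theta_i$ be the eigenvalues of $S'^{-1/2}SS'^{-1/2}$. With both lists in decreasing order, Cauchy interlacing gives $\theta_i\le\Theta_i$. Hence
$$2\ln V\le\sum_i(r\Theta_i-1)_+=\operatorname{tr}\big(-S'^{-1/2}QS'^{-1/2}\big)_+\le\operatorname{tr}\big(S'^{-1}Q_-\big)\le\kappa k.$$
Apply Lemma 3.3 with $\tau=\kappa$. Since $\kappa^{-1/2}\le a<b\le1$, we have $C^2\le1+\kappa^{3/2}/\gamma\le2\kappa^2/\gamma$. The bound follows.

*The corollary.* If $\gamma>\gamma^*$, put $\eta=(\gamma-\gamma^*)/2$. For every $k$, Part 1 gives $\limsup_j\mathcal E_j(\gamma)\le e^{-k\eta^2/18}$. If $\gamma<\gamma^*$, some fixed $k$ has $\pi_k(\beta_j)>\gamma$ for infinitely many $j$, and Part 2 applies to those $j$. ∎

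## D Proofs for the Mimicry Set

**Proof of Proposition 4.5.** By Schur complements, $v\in D$ exactly when
$$\begin{pmatrix}S'-rS&v\\v^\top&1-1/r\end{pmatrix}\succeq0$$
for some $r\in[1,\kappa]$ and $S,S'\in\mathcal S$. For $v=0$, take $r=1$ and $S=S'$. This condition is convex in $(v,r,rS,S')$, so $D$ is compact and convex.

Let $v\in D$ be nonzero, and put $Q=S'-rS\succeq0$. For every $\xi$, Cauchy–Schwarz gives
$$\xi^\top v+\|\xi\|_S\le\sqrt{1-1/r}\,\|\xi\|_Q+\sqrt{1/r}\,\|\xi\|_{rS}\le\|\xi\|_{S'}.$$
Comparing support functions, $v+K_S\subseteq K_{S'}$.

For any $M\succeq\beta\beta^\top$,
$$(\beta^\top v)^2\le v^\top Mv\le(1-1/r)\big(\langle M,S'\rangle-r\langle M,S\rangle\big)\le\operatorname{sp}(M)^2.$$
Thus $h_D\le\pi_0$.

Conversely, let $0<\gamma<\pi_0$ and apply Lemma C.1 with $k\to0$. Inequality (3) keeps $r$ in $[1/(1-\gamma^2),\kappa]$ and forces $\operatorname{tr}Q_-\to0$. A subsequential limit has $Q\succeq0$ and $(1-1/r)\beta^\top Q\beta\ge\gamma^2$. Then
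$$v=\sqrt{1-1/r}\;Q\beta/\|\beta\|_Q$$
lies in $D$ and satisfies $\beta^\top v\ge\gamma$. So $h_D=\pi_0$.

Finally, place equal masses of positives at $v/2$ and negatives at $-v/2$. If the positives are accepted under $S$, the negatives are accepted under $S'$. Hence $R_S+R_{S'}\ge1/2$ for every classifier. ∎

**Proof of Proposition 4.6.** Assume $k>0$.

*Part 1.* Let $\theta=\|S_\ell\|$, $a=\|\beta\|_{S_\ell}\le\sqrt\theta$, and $f(t)=\sqrt{1+t}-\sqrt{a^2+\theta t}$. Then $\operatorname{sp}(\beta\beta^\top+L)\ge f(\operatorname{tr}L)$, with equality when $L$ is a multiple of the projection onto the top eigenspace. So $\pi_0=\inf_{t\ge0}f(t)$ and $\pi_k\le\min_{t\le t_0}f(t)$, where $t_0=m/k$. For $t>t_0$,
$$f(t)\ge(1-\sqrt\theta)\sqrt{1+t_0}\ge f(t_0)-\frac1{2\sqrt{t_0}},$$
which proves the claim.

*Part 2.* Take $L=I/k$. Then $\langle L,S\rangle$ equals a constant $t\ge d/(\kappa k)$ on $\mathcal S$. Hence $\pi_k\le\sqrt{1+t}-\sqrt t\le\sqrt{\kappa k/d}$. Letting $k\to0$ shows that $h_D=0$. ∎

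**Proof of Corollary 4.7.** Let $v$ attain $\Delta$, with $v+K_S\subseteq K_{S'}$. Give the positives cost $S$ and the negatives cost $S'$. Whenever $x$ is accepted under $S$, the point $x-v$ is accepted under $S'$. The risk is therefore at least the optimal error for testing $\mathcal N(\mu,\Gamma)$ against $\mathcal N(v-\mu,\Gamma)$, which is $\Phi(-\Delta)$. This risk is at most $R_S+R_{S'}$, which gives the shared-cost bound.

The upper bound is trivial if $\Delta=0$. Otherwise, separating $\mu$ from $D/2$ gives a unit $\beta$ with
$$\beta^\top\mu-\pi_0(\beta)/2=\Delta\|\beta\|_\Gamma.$$
Use Theorem 4.3 with $k=\sqrt m$ and $\eta=3m^{-1/4}\sqrt{\ln m}$. Users with $y\beta^\top x\ge(\pi_k+\eta)/2$ are misclassified with probability at most $m^{-1/2}$. The remaining users have mass at most $\Phi(-\Delta)+(m^{-1/4}+\eta)/\sigma_0$. ∎

## E Proof of Theorem 4.8

All $o(1)$ terms refer to $k\to\infty$ and are uniform in $d$, $\mathcal S$ and $\beta$.

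**Upper bound.** Let $l$ attain $\pi_k$. Whenever $\|l\|_1\ge T$, deleting the terms $|\beta_i|^q$ changes $\big(\sum_i s_i(|\beta_i|^q+l_i)\big)^{1/q}$ by at most $(\kappa/T)^{1/p}$. Without these terms, scaling $l$ down cannot increase the spread. So, at a loss of $\eta/4$ in the spread, we may assume $\|l\|_1\le T$ for a constant $T=T(p,\kappa,\eta)$.

Choose $\sigma_i\ge0$ with
$$\mathbb E|\beta_i+\sigma_ig_i|^q=|\beta_i|^q+l_i.$$
The excess of the left side over $|\beta_i|^q$ is jointly continuous, increases without bound in $\sigma_i$, and is positive for $\sigma_i>0$. Since $|\beta_i|\le1$ and $l_i\le1/k$, compactness gives $\|\sigma\|_\infty=o(1)$. Symmetry and convexity give $\sigma_i^q\,\mathbb E|g_i|^q\le|\beta_i|^q+l_i$, so $\|\sigma\|_q=O(1)$.

Put $L=\operatorname{diag}(\sigma_i^2)$. Every $\delta\in K_s$ has $\|\delta\|_p\le1$, so
$$\delta^\top L\delta\le\|\sigma\|_\infty\sum_i\sigma_i|\delta_i|\le\|\sigma\|_\infty\|\sigma\|_q=o(1).$$
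Thus $h_{K_s}(\beta+L^{1/2}g)$ is $o(1)$-Lipschitz in $g$. By Gaussian concentration, its mean is within $o(1)$ of its $L^q$ norm, which is $\big(\sum_i s_i(|\beta_i|^q+l_i)\big)^{1/q}$. For large $k$, all these means lie in an interval of length $\pi_k+\eta/3$. Lemma 4.1 with tolerance $\eta/3$ now gives error $o(1)$, exactly as in Appendix C.3.

**Lower bound.** We cover one positive user's affordable set by those of boundedly many negative users. Put $\gamma=\pi_k-\eta/2\in(\eta/2,1)$.

*Duality.* Repeat the proof of Lemma C.1 with the penalty $\gamma^q(1-r^{1-p})^{1-q}$. This penalty is convex in $r$, and
$$\inf_{r>1}\big[r\,\underline m+\gamma^q(1-r^{1-p})^{1-q}\big]=(\underline m^{1/q}+\gamma)^q.$$
We obtain $s,s'\in\mathcal S$ and $r>1$ such that, with $Q=s'-rs$ and $\lambda=r^{1-p}$,
$$\sum_iQ_i|\beta_i|^q-\frac1k\sum_i(Q_i)_->(1-\lambda)^{1-q}\gamma^q. \tag{4}$$
Since $\sum_iQ_i|\beta_i|^q\le1$, we get $\sum_i(Q_i)_-\le k$ and $1-\lambda\ge\gamma^p$.

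Let $\zeta=\eta/4$. Choose $\xi=\xi(p,\eta)>0$ so small that
$$(1-\zeta+\zeta\lambda^{1/p})(1+\xi)\le1-\xi.$$
Put $s''=(1+\xi)^qs'$, so that $K_{s''}=(1+\xi)K_{s'}$. Let $J=\{i:s_i''<rs_i\}$. Each $i\in J$ has $(Q_i)_-\ge\xi/\kappa$, so $|J|\le k\kappa/\xi$.

*Covering one slice.* Fix $g\in K_s$ supported on $J$. Let
$$E_g=\{\delta\in K_s:\delta_J=g_J\},\qquad t=\sum_{i\in J}s_i^{1-p}|g_i|^p.$$
Set $c_i=s_i''$ on $J$, and $c_i=s_i''-rs_i\ge0$ off $J$. Let $z$ maximize $\beta^\top z$ subject to
$$\sum_ic_i^{1-p}|z_i|^p\le1-\lambda+\lambda t,$$
where $z_i=0$ and the term is omitted if $c_i=0$.

The function $(c,z)\mapsto c^{1-p}|z|^p$ is convex and 1-homogeneous, hence subadditive. So for $i\notin J$,
$$(s_i'')^{1-p}|\delta_i+z_i|^p\le\lambda s_i^{1-p}|\delta_i|^p+c_i^{1-p}|z_i|^p.$$
Summing, and adding the terms for $i\in J$, shows that $E_g+z-g\subseteq K_{s''}$. Since $s_i''\ge rs_i$ off $J$, we also have $E_g-g\subseteq\lambda^{1/p}K_{s''}$.

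Let $a_J^q=\sum_{i\in J}s_i|\beta_i|^q$. By (4), the identity $r=\lambda^{1-q}$, and Hölder's inequality,
$$\beta^\top z\ge\big((1-\lambda)^{1-q}\gamma^q+\lambda^{1-q}a_J^q\big)^{1/q}(1-\lambda+\lambda t)^{1/p}\ge\gamma+a_Jt^{1/p}\ge\gamma+\beta^\top g.$$
Define $v_g=(1-\zeta)(z-g)-\zeta g$. Averaging the two inclusions, and using $|\beta^\top g|\le1$, gives
$$E_g+v_g\subseteq(1-\xi)K_{s'},\qquad\beta^\top v_g\ge\gamma-2\zeta=\pi_k-\eta.$$

*Covering all slices.* If $J$ is empty, $E_0=K_s$ and we take $N=1$. Otherwise, round the $J$-coordinates of any $\delta\in K_s$ toward zero on a grid of mesh $\xi/(\kappa|J|)$. The rounded point stays in $K_s$, and the rounding error lies in $\xi K_{s'}$. Hence $K_s$ is covered by $N\le(1+2\kappa|J|/\xi)^{|J|}$ of the sets $K_{s'}-v_g$.

Put a positive user of mass $1/2$ at the origin, and negative users of mass $1/(2N)$ at the points $-v_g$. After a translation, this distribution has gap $\pi_k-\eta$. Every classifier either rejects the positive under $s$ or accepts a negative under $s'$. Thus $\mathcal E(\pi_k-\eta)\ge1/(4N)$, and $N$ is bounded in terms of $p,\kappa,\eta,k$. ∎

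## F Proofs for the Learning Algorithm

### F.1 Proof of Theorem 5.1

*The search is complete.* The constraint added by Search can be written as
$$v^\top(M'-\beta'\beta'^\top)v+(v^\top\beta'-t)^2\le2\nu.$$
Any point of $\mathcal F$ with $\|M'-\beta'\beta'^\top\|\le\nu$ satisfies it for some grid value $t$. Such a point therefore survives along some branch until a point is reported.

*The search is short.* The current point violates each added constraint by more than $\nu$. The constraint is affine with gradient norm at most $\sqrt5B$. So each child set is at distance at least $\nu/(\sqrt5B)$ from the current point.

If $z_0$ is the minimum-norm point of a convex set containing $z$, then $\|z\|^2\ge\|z_0\|^2+\|z-z_0\|^2$. Each level therefore raises the objective by at least $\nu^2/(5B^2)$. The objective never exceeds $2B^4$. Hence the depth is at most $1+10B^6/\nu^2$, and each node has at most $1+2B/\sqrt\nu$ children. This bounds the number of programs.

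*The reported point has small loss.* The standard Rademacher bound for linear classes gives, with probability $1-\delta_0$,
$$|H(\beta,s)-\hat H(\beta,s)|\le\epsilon_n=O\Big(BX\sqrt{\ln(2/\delta_0)/n}\Big)$$
for all $\|\beta\|_2\le B$ and $|s|\le3B$. Assume $\mathrm{OPT}_\nu+\eta+\epsilon_n\le1$, since otherwise the theorem is trivial.

Take a solution attaining $\mathrm{OPT}_\nu$, and round its extreme values of $\sqrt{\langle M,S\rangle}$ outward to the grid. Since $H$ is 1-Lipschitz in $s$, this solution lies in some $\mathcal F(a,b,h)$ with $h\le\mathrm{OPT}_\nu+2\eta+\epsilon_n$. The point kept by the algorithm has $h$ at most this large. Since $H$ is convex in $s$, that point satisfies
$$H\big(\beta,\beta_0+\sqrt{\langle M,S\rangle}\big)\le\mathrm{OPT}_\nu+2\eta+2\epsilon_n\qquad\text{for all }S\in\mathcal S. \tag{5}$$

*The sinusoids realize this loss.* Let $\psi$ be the sinusoidal term. Fix $x$ and $S$, and let $G=\sup_{\delta\in K_S}[\beta^\top\delta+\psi(x+\delta)]$. The Hessian of $\psi$ has norm at most $\omega\sqrt{6\nu}$ everywhere, and $K_S$ lies in the unit ball. Therefore
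$$\big|G-\psi(x)-\|\beta+\nabla\psi(x)\|_S\big|\le\omega\sqrt{6\nu}/2\le2\eta.$$
Also $\mathbb E\psi(x)^2=\sum_il_i/\omega^2\le\eta^2$.

The gradient $\nabla\psi(x)$ has mean zero and covariance $M-\beta\beta^\top$. So $f=\|\beta+\nabla\psi(x)\|_S$ has $\mathbb Ef^2=\langle M,S\rangle$. As a function of the phases, $f$ is $\sqrt{6\nu}$-Lipschitz. The Poincaré inequality on the torus, $\operatorname{Var}f\le\mathbb E\|\nabla_Uf\|_2^2$, gives $\operatorname{Var}f\le6\nu$. Hence
$$\mathbb E\big|f-\sqrt{\langle M,S\rangle}\big|\le2\sqrt{6\nu}\le5\eta.$$
Altogether, $\mathbb E|G-\sqrt{\langle M,S\rangle}|\le8\eta$.

A misclassified user has $y(\beta^\top x+\beta_0+G)\le0$. The hinge loss dominates the 0-1 loss and is 1-Lipschitz, so $\mathbb E_UR_S(A)$ exceeds the left side of (5) by at most $8\eta$. ∎

### F.2 Proof of Corollary 5.2

Let $L$ attain $\pi_k(\beta)$ and put $T=4\kappa/\zeta^2$. Whenever $\operatorname{tr}L\ge T$, we have $\langle L,S\rangle\ge T/\kappa$, and so
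$$|\operatorname{sp}(\beta\beta^\top+L)-\operatorname{sp}(L)|\le\tfrac12\sqrt{\kappa/T}=\zeta/4.$$
Scaling $L$ down does not increase $\operatorname{sp}(L)$. We may therefore assume $\operatorname{tr}L\le T$ and $\operatorname{sp}(M)\le\pi_k+\zeta/2$, where $M=\beta\beta^\top+L$.

Let $-\beta_0$ be the midpoint of the range of $\sqrt{\langle M,S\rangle}$ over $\mathcal S$. Then, almost surely and for all $S$,
$$y\big(\beta^\top x+\beta_0+\sqrt{\langle M,S\rangle}\big)\ge\zeta/4.$$
With $c=4/\zeta$, the triple $(c\beta,c\beta_0,c^2M)$ has zero hinge loss. It is feasible for $\mathrm{OPT}_\nu$ when $B=c\sqrt{1+T}$ and $k=c^2/\nu$. ∎
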